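# A sharp threshold for variable selection in single-index models with normal active and arbitrary inactive predictors

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhu, Qian and Lin (2011) select variables in a single-index model by regressing the estimated density of the response on all $p$ predictors, under the linearity condition. We study how far that condition can be dispensed with when the $s$ active predictors are independent standard normal and the others are arbitrary, with a finite nonsingular covariance matrix. The answer changes at $\log p=\frac14s^2\log s$. Suppose the predictors have identity covariance and are uncorrelated with the squared norm of the active block. Below the threshold, and for $p\ge s^2$, the worst-case violation of linearity by a single predictor is $(4+o(1))\log s/s$ for most directions. At $\log p=\frac14s^2(\log s+x)$ it converges to $\exp(-e^{-x-2}/2)$. Below the threshold, a retuned adaptive lasso has the oracle property as $n\to\infty$ with $s$ and $p$ fixed. This holds for most directions with comparable coefficients, simultaneously for all links with a smooth response density and a signal above order $\log s/\sqrt s$. From the threshold on, for large $s$, there is a design on which every direction admits a smooth increasing link for which no tuning of this estimator selects the true model.

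**Keywords** Adaptive lasso · Dimension reduction · Hall–Li theorem · Linearity condition · Oracle property · Sharp threshold

## 1 Introduction

Let a response $Y$ depend on a centered predictor vector $X\in\mathbb R^p$, with covariance matrix $\Sigma$, through

$$Y=G(\eta^TX,\zeta), \tag{1}$$

where the link $G$ is unknown and the error $\zeta$ is independent of $X$. Write $Z=\eta^TX$ and normalize $\mathrm{Var}(Z)=1$. Least squares estimates a multiple of $\eta$, whatever the link, under the linearity condition

$$E(X\mid Z)=\Sigma\eta Z \tag{2}$$

(Li and Duan 1989). Zhu and Zhu (2009) applied this principle to the distribution function of $Y$. Zhu, Qian and Lin (2011) applied it to a kernel estimate of the density $f$ of $Y$. As the bandwidth vanishes, their target becomes

$$\beta_0=\Sigma^{-1}\mathrm{Cov}\{X,f(Y)\}. \tag{3}$$

They add the adaptive lasso penalty of Zou (2006), with the aim of recovering $\mathcal A=\{j:\eta_j\neq0\}$ and estimating the direction as if $\mathcal A$ were known.

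Two parts of their motivation conflict. They observe that irrelevant predictors are often included to reduce modeling bias, and such predictors are commonly nonlinear functions of the relevant ones. Yet they support (2) by the theorem of Hall and Li (1993), which says that (2) is nearly true for most directions when $p$ is large. That theorem and its refinements (Leeb 2013; Steinberger and Leeb 2018) concern directions drawn from the whole sphere of $\mathbb R^p$, where sparse directions have measure zero. For sparse directions, the Euclidean error in (2) is already of order one once the pairwise products of the active predictors are included (Sect. 4).

Later work on link-free least squares assumes a normal or elliptical law for all predictors (Neykov et al. 2016; Eftekhari et al. 2021). Smoothing methods avoid (2) by imposing regularity on the link (Kong and Xia 2007; Ma and Zhu 2012).

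Selection, however, only needs (2) to be nearly true in each coordinate. We determine when it is, assuming that the $s$ active predictors are independent standard normal. The inactive ones may depend on them in any way that leaves $\Sigma$ finite and nonsingular. As in Hall and Li (1993) and the generic sparse model of Candès and Plan (2009), the design is fixed and the coefficients are random. For $\Sigma=I$ the results are as follows.

- **(R1)** (Almost linearity). If $\log p\le(\frac14-\varepsilon)s^2\log s$, then for most directions every coordinate satisfies (2) up to $(4+o(1))\log s/s$, plus one explicit radial term. The constant 4 is optimal.
- **(R2)** (Critical window). If $\log p=\frac14s^2(\log s+x)$, the worst-case violation for most directions tends to $\exp(-e^{-x-2}/2)$.
- **(R3)** (Selection). Suppose the radial term vanishes, the nonzero coefficients are comparable, and $f(Y)$ is sufficiently correlated with $Z$. Then the same threshold separates success for all regular links, in most directions, from worst-case failure of the estimator of Zhu, Qian and Lin.

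A union bound based on concentration on the sphere reaches only $\log p=O(s)$. Going beyond it requires using the fact that uncorrelated predictors compete for a limited number of dimensions in each polynomial degree.

Section 2 states (R1) and (R2), Sect. 3 states (R3), and Sect. 4 gives examples. Proofs are in the Appendix.

## 2 Direction recovery

By a *design* we mean the law of a centered vector $X=(U^T,V^T)^T\in\mathbb R^p$ with $U\sim N(0,I_s)$ and a finite covariance matrix $\Sigma$ whose smallest eigenvalue $\kappa$ is positive. The direction $\eta$ is a unit vector of $\mathbb R^s$, padded with zeros when needed, so that $Z=\eta^TU$. Put $X^*=\Sigma^{-1}X$ and define the *linearity defects*

$$D_j(\eta)=\big[E\{E(X_j^*\mid Z)-\eta_jZ\}^2\big]^{1/2},\qquad D(\eta)=\max_{j\le p}D_j(\eta).$$

Condition (2) says that $D(\eta)=0$. When $\Sigma=I$ we always have $D(\eta)\le1$.

Call a link *regular* if $Y$ has a density on $\mathbb R$ with bounded second derivative, as Zhu, Qian and Lin assume. Write $\rho=\mathrm{Corr}\{f(Y),Z\}$. The defect is exactly the worst bias of their target, even among increasing links.

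**Proposition 1** *For every regular link,*

$$\big|\beta_{0j}/\mathrm{sd}\{f(Y)\}-\rho\eta_j\big|\le D_j(\eta). \tag{4}$$

*Every function of $Z$ with mean zero and variance one is an $L^2$ limit of standardized variables $f(Y)$ arising from regular links $Y=g(Z)$, with $g$ increasing and infinitely differentiable. Hence the supremum of the left side of (4) over such links is $D_j(\eta)$.*

We use two laws for $\eta$. The first is the uniform law $\sigma$ on the sphere. The second, $\pi$, is the law of $\xi/\|\xi\|$, where $\xi_1,\dots,\xi_s$ are independent with a fixed bounded symmetric density supported in $\{1\le|\xi|\le B\}$. Under $\pi$ all active coefficients are of order $s^{-1/2}$.

One nonlinear function of $U$ needs separate treatment. Let

$$v=E\{X^*(\|U\|^2-s)/\sqrt{2s}\}.$$

This vector has norm at most $\kappa^{-1/2}$. It vanishes if $X$ is uncorrelated with $\|U\|^2$, for example if $X$ and $-X$ have the same law.

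**Theorem 1** *Fix $\varepsilon>0$ and let $s\to\infty$ with $\log p\le(\frac14-\varepsilon)s^2\log s$.*

1. *Uniformly over all designs, the $\sigma$-probability that*
$$D(\eta)\le\frac{\|v\|_\infty}{\sqrt s}+\frac{(4+\varepsilon)\log s}{\sqrt\kappa\,s} \tag{5}$$
*tends to one. The same holds under $\pi$, with $4+\varepsilon$ replaced by a constant $C_B$.*
2. *If $p\ge s^2$, there are designs with $\Sigma=I$ and $v=0$ for which $\sigma\{D(\eta)\ge(4-\varepsilon)\log s/s\}\to1$.*

So for $\Sigma=I$ and $v=0$, the worst defect does not change to first order as $p$ grows from $s^2$ to $s^{(1/4-\varepsilon)s^2}$. It then rises to one in a window that can be described exactly.

**Theorem 2** *Fix $x\in\mathbb R$, let $s\to\infty$ with $\log p=\frac14s^2\{\log s+x+o(1)\}$, and put*

$$t(x)=\exp(-e^{-x-2}/2).$$

1. *For every $t>t(x)$, $\sigma\{D(\eta)>t\}\to0$ uniformly over designs with $\Sigma=I$.*
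2. *There are designs with $\Sigma=I$, $v=0$ and all moments finite for which $\inf_{\|\eta\|=1}D(\eta)\ge t(x)-o(1)$.*

The following count explains the formula. Hermite polynomials of a large degree $k$ in $\eta^TU$ essentially span $(e^2k/s)^{s/2}$ dimensions, which limits the number of useful uncorrelated predictors of that degree. Each such predictor has defect $t$ on a set of directions of measure about $\{2\log(1/t)/k\}^{s/2}$. One degree therefore spoils a fraction $\{2e^2\log(1/t)/s\}^{s/2}$ of the sphere. Covering the sphere takes the reciprocal of this number of degrees, and the number of predictors is roughly that reciprocal raised to the power $s/2$.

## 3 The adaptive lasso estimation

### 3.1 The estimator

Let $(x_i,y_i)$, $i\le n$, be an independent sample, with the $x_i$ centered at their mean. Let $K$ be a symmetric continuous density supported on $[-1,1]$, let $K_h=K(\cdot/h)/h$, and assume $h\to0$ and $nh^2\to\infty$. Let $\widehat f_i^c$ be $n^{-1}\sum_lK_h(y_l-y_i)$ minus its average over $i$. Let $\widehat\beta_0$ be the least squares slope of $\widehat f_i^c$ on $x_i$. The estimator of Zhu, Qian and Lin is

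$$\widehat\beta_n=\arg\min_b\sum_{i=1}^n(\widehat f_i^c-b^Tx_i)^2+\lambda\sum_{j=1}^p|\widehat\beta_{0j}|^{-\gamma}|b_j|. \tag{6}$$

Denote its support by $\mathcal A_n$.

Without (2), the inactive coordinates of $\beta_0$ may be small but nonzero, and the usual tuning ($\gamma$ fixed, $\lambda=o(\sqrt n)$) eventually selects them. We use instead

$$\gamma_n=\log^2n,\qquad\lambda_n=n\{\|\widehat\beta_0\|_\infty/(2B)\}^{\gamma_n}. \tag{7}$$

This requires the bound $B$ on the ratios of the nonzero coefficients, but not $s$.

### 3.2 The oracle properties

Let $\mathcal G$ be the set of directions that satisfy $\max_{i\le s}|\eta_i|\le B\min_{i\le s}|\eta_i|$ and satisfy (5) with the constant $C_B$. This set depends on the design but not on the link. Limits in $n$ below are taken with the model fixed.

**Theorem 3**

1. *Fix $\varepsilon>0$. If $s\to\infty$ with $\log p\le(\frac14-\varepsilon)s^2\log s$, then $\pi(\mathcal G)\to1$ uniformly over designs. For every $\eta\in\mathcal G$ and every regular link with*
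$$|\rho|\ge5B\{\|v\|_\infty+C_B\log s/\sqrt{\kappa s}\}, \tag{8}$$
*the estimator (6)–(7) satisfies, as $n\to\infty$, $P(\mathcal A_n=\mathcal A)\to1$ and*
$$\sqrt n\Big\{\mathrm{sign}(\rho)\frac{\widehat\beta_n(\mathcal A)}{\|\widehat\beta_n\|}-\eta\Big\}\to_dN\{0,(\rho^{-2}-1)(I_s-\eta\eta^T)\}.$$
2. *Let $s$ be sufficiently large and $\log p\ge\frac14s^2\log s$. There is a design with $\Sigma=I$, $v=0$ and all moments finite that has the following property. For every unit $\eta\in\mathbb R^s$ with nonzero entries, there is a regular, increasing, infinitely differentiable link $Y=g(Z)$ with $\rho\ge2/3$ for which, as $n\to\infty$,*
$$P(\mathcal A_n=\mathcal A\text{ for some }\gamma\ge0,\ \lambda\ge0)\to0.$$

The links in part 2 satisfy (8) for large $s$, so the two parts differ only in the number of predictors.

Part 2 concerns the estimator (6), not all selection procedures, and its link depends on $\eta$. Part 1 does not quantify the sample size needed. We do not treat non-normal active predictors.

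## 4 Examples

*Interactions.* Let $V$ consist of the products $U_aU_b$, $a<b$. Then $\Sigma=I$, $v=0$, and the defect of $U_aU_b$ is $\sqrt2|\eta_a\eta_b|$. Hence $E\|E(X\mid Z)-\eta Z\|^2=1-\sum_i\eta_i^4$, which tends to one for most directions. Approximate linearity in the Euclidean sense fails, but Theorem 3(1) applies.

*The radial term.* Let $V=(\|U\|^2-s)/\sqrt{2s}$ be the only inactive predictor. Then $\|v\|_\infty=1$ and $D(\eta)=s^{-1/2}$ for every $\eta$, so the first term of (5) is attained. By Proposition 1, the standardized $f(Y)$ can be made close to $Z/2+\sqrt{3/8}\,(Z^2-1)$. The coefficient of $V$ then exceeds the smallest active coefficient, and the proof of Theorem 3(2) shows that selection fails. Thus $\|v\|_\infty$ cannot be deleted from (8).

*The signal condition.* If $X\sim N(0,I)$ and $Y=Z+\zeta$ with centered normal error, then $f$ is even and $\beta_0=0$. A condition on $\rho$ is therefore needed even under (2).

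## Appendix

Let $H_k$ be the orthonormal Hermite polynomials and $\mathcal H_k$ the $k$th Wiener chaos of $U$. Put $\psi_k(\eta)=H_k(\eta^TU)\in\mathcal H_k$, so that $\langle\psi_k(\eta),\psi_k(\theta)\rangle=(\eta^T\theta)^k$.

A family $(u_j)$ is *Bessel* if $\sum_j\langle u_j,w\rangle^2\le\|w\|^2$ for all $w$, or equivalently if its Gram matrix is at most $I$. Then $\|u_j\|\le1$, and $\sum_j\langle u_j,Tu_j\rangle\le\mathrm{tr}\,T$ for every positive operator $T$.

Given a design, let $u_j$ be the projection of $\sqrt\kappa X_j^*$ on $\bigoplus_{k\ge2}\mathcal H_k$. This family is Bessel because $\kappa\Sigma^{-1}\le I$. Since $E(X_j^*Z)=\eta_j$,

$$\kappa D_j(\eta)^2=\sum_{k\ge2}\langle u_j,\psi_k(\eta)\rangle^2. \tag{9}$$

Conversely, take a Bessel family $u$ of at most $p-s$ polynomials in $\bigoplus_{k\ge2}\mathcal H_k$. Pad it with zeros to length $p-s$ and call its Gram matrix $\Gamma$. With $\Xi$ an independent standard normal vector,

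$$V=u+(I-\Gamma)^{1/2}\Xi \tag{10}$$

defines a design with $\Sigma=I$, all moments finite, and inactive defects given by (9).

Put $k_0=\lfloor\log^2s\rfloor$ and $\nu=(s-1)/2$. Let $R_{\rm low}(\eta)^2$ and $R_{\rm high}(\eta)^2$ be the maxima over $j$ of the sum in (9), restricted to $k\le k_0$ and to $k>k_0$ respectively. Thus $\sqrt\kappa D\le R_{\rm low}+R_{\rm high}$. Throughout, $s$ is large.

We use two standard facts about the sphere. First, for $0\le c\le1$,

$$(1-c^2)^\nu/(2s)\le\sigma\{\theta:\theta^T\eta\ge c\}\le\sigma\{\theta:|\theta^T\eta|\ge c\}\le(1-c^2)^\nu. \tag{11}$$

The lower bound follows by projecting the cap onto $\eta^\perp$. The upper bound holds because $\mathrm{Beta}(\frac12,\nu)$ is stochastically smaller than $\mathrm{Beta}(1,\nu)$.

Second, by the Funk–Hecke formula (Dai and Xu 2013, Ch. 1), the nonzero eigenvalues of the kernel $(\eta^T\theta)^k$ on $L^2(\sigma)$, and their multiplicities, are

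$$\alpha_{k\ell}=\frac{k!\,\Gamma(s/2)}{2^k\{(k-\ell)/2\}!\,\Gamma\{(k+\ell+s)/2\}},\qquad d_\ell=\frac{(2\ell+s-2)(\ell+s-3)!}{\ell!\,(s-2)!}.$$

Here and below $0\le\ell\le k$ and $\ell\equiv k\pmod2$. Consequently

$$\psi_k=\sum_\ell\psi_{k\ell},\qquad\psi_{k\ell}(\eta)=\alpha_{k\ell}^{1/2}\sum_{i\le d_\ell}S_{\ell i}(\eta)e_{k\ell i}, \tag{12}$$

where the $S_{\ell i}$ are orthonormal spherical harmonics of degree $\ell$ and the $e_{k\ell i}\in\mathcal H_k$ are orthonormal. The weights $w_\ell=\|\psi_{k\ell}(\eta)\|^2=d_\ell\alpha_{k\ell}$ do not depend on $\eta$ and sum to one. Also $d_\ell+d_{\ell-2}+\cdots=\binom{\ell+s-1}{s-1}$.

**Lemma 1** *There are orthogonal projections $\Pi_k$ onto subspaces of $\mathcal H_k$ such that, uniformly in $k$ and $\eta$,*

$$\|\psi_k(\eta)-\Pi_k\psi_k(\eta)\|\le s^{-5},\qquad\mathrm{rank}\,\Pi_k\le e^{o(s)}\{e(1+\sqrt{k/s})\}^{2\nu}.$$

*For $k\ge s^2$, the operator $\int\Pi_k\psi_k\otimes\Pi_k\psi_k\,d\sigma$ has norm at most $e^{o(s)}(e^2k/s)^{-\nu}$.*

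*Proof* Put $a=1/\log s$ and $\ell_*=\sqrt{ks}$. The formulas above give

$$\frac{\alpha_{k,\ell+2}}{\alpha_{k\ell}}=\frac{k-\ell}{k+\ell+s},\qquad\frac{\ell+s-2}{\ell+1}\le\frac{d_{\ell+1}}{d_\ell}\le\frac{\ell+s}{\ell+1}.$$

For $\ell\ge(1+a/2)\ell_*$ it follows that

$$\log(w_{\ell+2}/w_\ell)\le2s/\ell-2\ell/k\le-a\sqrt{s/k}.$$

Iterating $\lceil a\ell_*/4\rceil$ times and summing, the weights with $\ell\ge(1+a)\ell_*+2$ total at most $e^{-a^2s/4}$.

If $k\ge s^2$ and $\ell+2\le(1-a/2)\ell_*$, then

$$\log\frac{w_{\ell+2}}{w_\ell}\ge2\log\Big(1+\frac{s-3}{\ell+2}\Big)-\frac{2\ell+s}{k-\ell}\ge2\sqrt{s/k}\,\{a-O(s^{-1/2})\}\ge a\sqrt{s/k}.$$

The second inequality holds because the middle expression decreases in $\ell$ and may be evaluated at the endpoint. Iterating $\lfloor a\ell_*/4\rfloor$ times, the weights with $\ell<(1-a)\ell_*$ total at most $e^{-a^2s/5}$.

Let $\Pi_k$ project on the $e_{k\ell i}$ with $\ell<(1+a)\ell_*+2$, requiring also $\ell\ge(1-a)\ell_*$ when $k\ge s^2$. The first claim follows. The rank bound follows from $\binom{\ell+s-1}{s-1}\le[e\{1+\ell/(s-1)\}]^{s-1}$.

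Finally, $\alpha_{k\ell}$ decreases in $\ell$, so $\alpha_{k\ell}\binom{\ell+s-1}{s-1}\le1$. Hence $\alpha_{k\ell}\le(s-1)!/\ell^{s-1}$, and Stirling's formula gives the last claim. □

The next lemma is the main step. Dimension counting against a fixed basis is familiar from Barron (1993). Here the degrees at which we count dimensions are chosen separately for each predictor.

**Lemma 2** *Let $\Omega$ be a measurable subset of the sphere and $t_0>0$. Suppose that positive numbers $\tau_k$, $k>k_0$, satisfy*

$$\frac1{\sigma(C)^2}\iint_{C\times C}(\eta^T\theta)^{2k}\,d\sigma\,d\sigma\le t_0^4\quad\text{whenever }C\subset\Omega,\ \sigma(C)\ge\tau_k. \tag{13}$$

*Then for all $\delta,\Delta>0$,*

$$\sigma\{\eta\in\Omega:R_{\rm high}(\eta)>t_0+s^{-5}+\Delta\}\le\delta+\Delta^{-2}\sum_{k>k_0:\ \tau_k>\delta/p}\tau_k\,\mathrm{rank}\,\Pi_k.$$

*Proof* Partition the event into cells $C_j$ according to the first index attaining the maximum. Cells of measure at most $\delta/p$ contribute at most $\delta$. For any other cell, call $k>k_0$ *fine* if $\tau_k\le\sigma(C_j)$ and *coarse* otherwise. Let $u_{jk}$ be the component of $u_j$ in $\mathcal H_k$.

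For fine $k$, the average of $\psi_k\otimes\psi_k$ over $C_j$ has Hilbert–Schmidt norm at most $t_0^2$, by (13). Hence the average of $\sum_{\rm fine}\langle u_j,\psi_k(\eta)\rangle^2$ over $C_j$ is at most $t_0^2\sum_k\|u_{jk}\|^2\le t_0^2$. Choose $\eta\in C_j$ at which this sum is at most $t_0^2$.

For coarse $k$, Lemma 1 gives $|\langle u_j,\psi_k(\eta)\rangle|\le\|\Pi_ku_j\|+s^{-5}\|u_{jk}\|$. The triangle inequality and the definition of $C_j$ now force $\sum_{\rm coarse}\|\Pi_ku_j\|^2>\Delta^2$. Coarse degrees have $\tau_k>\sigma(C_j)>\delta/p$, so

$$\Delta^2\sigma(C_j)\le\sum_{k>k_0:\ \tau_k>\delta/p}\tau_k\|\Pi_ku_j\|^2.$$

Sum over $j$ and use $\sum_j\|\Pi_ku_j\|^2\le\mathrm{rank}\,\Pi_k$. □

**Lemma 3** *Fix $\varepsilon>0$. Uniformly over $p$ and over designs,*

$$R_{\rm low}\le\sqrt{\kappa/s}\,\|v\|_\infty+(4+\varepsilon)\log s/s$$

*with $\sigma$-probability tending to one. The same holds under $\pi$ with a constant depending on $B$ in place of $4+\varepsilon$.*

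*Proof* *Degree two.* The map $M\mapsto(U^TMU-\mathrm{tr}M)/\sqrt2$ is an isometry from symmetric matrices onto $\mathcal H_2$. Separating the trace gives

$$\langle u_j,\psi_2(\eta)\rangle=\sqrt{\kappa/s}\,v_j+\eta^TM_j\eta,$$

with $\mathrm{tr}M_j=0$, $\|M_j\|_F\le1$ and $\sum_j\|M_j\|_F^2\le s^2$.

Under $\sigma$, write $\eta=\xi/\|\xi\|$ with $\xi$ standard normal. For traceless $M$ with $\|M\|_F=1$ and $0<c<1/2$, diagonalization gives $\log Ee^{\pm c\xi^TM\xi}\le c^2/(1-2c)$. The function $\Phi(y)=\cosh(cy)-1$ satisfies $\Phi(ay)\le a^2\Phi(y)$ for $0\le a\le1$. Therefore

$$P\Big(\max_j|\xi^TM_j\xi|>y\Big)\le s^2e^{c^2/(1-2c)}/\Phi(y).$$

This tends to zero for $y=(4+\varepsilon/2)\log s$ and $c$ close to $1/2$. Moreover $\|\xi\|^2/s\to1$ in probability.

Under $\pi$, the Hanson–Wright inequality (Rudelson and Vershynin 2013) gives $P(|\xi^TM\xi|>y)\le2e^{-c_B\min(y^2,y)}$ for the same matrices $M$. The argument then applies with a small $c$, and $\|\xi\|^2\ge s$.

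*Degrees $3\le k\le k_0$.* Put $m=(k+\ell)/2$ and $q=\log s$. We use a decomposition $\psi_k=\sum_\ell\psi_{k\ell}$ for which $T=E(\psi_{k\ell}\otimes\psi_{k\ell})$ satisfies

$$\mathrm{tr}\,T\le1,\qquad\|T\|\le(B^2k/s)^m,\qquad\|\langle u,\psi_{k\ell}\rangle\|_{L^q}\le q^{\ell/2}\langle u,Tu\rangle^{1/2}. \tag{14}$$

The last inequality comes from hypercontractivity: a polynomial of degree $\ell$ in independent signs or normal variables has $L^q$ norm at most $(q-1)^{\ell/2}$ times its $L^2$ norm (O'Donnell 2014, Chs. 9 and 11).

Under $\sigma$, take (12) and $B=1$. The formula for $\alpha_{k\ell}$ gives $\alpha_{k\ell}\le(k/s)^m$. Hypercontractivity passes to spherical harmonics by homogeneity and polar coordinates.

Under $\pi$, condition on the $|\eta_i|$. The expansion $\psi_k(\eta)=\sum_{|\mathbf a|=k}(k!/\mathbf a!)^{1/2}\eta^{\mathbf a}H_{\mathbf a}(U)$ can be written as

$$\psi_k(\eta)=\sum_{S\subset\{1,\dots,s\}}g_S\prod_{i\in S}\mathrm{sign}(\eta_i),$$

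with orthogonal $g_S$. Let $\psi_{k\ell}$ collect the terms with $|S|=\ell$. Now $\|g_S\|^2$ is the probability that, in $k$ independent draws from the distribution $(\eta_i^2)$, exactly the elements of $S$ occur an odd number of times. On that event, $\ell$ positions display the elements of $S$ and the other positions can be split into equal pairs. There are at most $k^m$ such patterns, each of probability at most $(B^2/s)^m$. This proves (14).

By (14) and the Bessel property, $\sum_jE|\langle u_j,\psi_{k\ell}\rangle|^q\le q^{q\ell/2}\|T\|^{q/2-1}$. Since $s^{1/q}=e$,

$$E\max_j|\langle u_j,\psi_{k\ell}\rangle|\le q^{\ell/2}(e^2B^2k/s)^{m/2}.$$

The terms $(k,\ell)=(3,1)$ and $(4,0)$ are $O(\sqrt{\log s}/s)$. The other $O(k_0^2)$ terms have $m\ge3$ and $\ell\le m$, so each is $O\{(\log^3s/s)^{3/2}\}$. By Markov's inequality, degrees $3,\dots,k_0$ together contribute $o_P(\log s/s)$. □

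*Proof of Proposition 1* Since $E(X\mid Z,Y)=E(X\mid Z)$,

$$\beta_{0j}-\eta_jE\{Zf(Y)\}=\mathrm{Cov}\{E(X_j^*\mid Z)-\eta_jZ,\ f(Y)\}.$$

The Cauchy–Schwarz inequality gives (4).

Let $r\ne0$ be smooth and compactly supported, let $c>\sup|r|$, and let $\phi$ be the standard normal density. Take a smooth compactly supported $\chi$ with values in $[0,1]$ and equal to one on $[-M,M]$. Put

$$w=\chi(c+r)+(1-\chi)\phi,\qquad g'=\phi/w.$$

Then $g$ is a smooth increasing bijection of $\mathbb R$, and $Y=g(Z)$ satisfies $f(Y)=w(Z)$. The density $f$ is smooth and has shifted normal tails, so the link is regular. As $M\to\infty$, $w(Z)\to c+r(Z)$ in $L^2$. Such functions $r$ are dense in $L^2$, which proves the second claim. The third follows from the case of equality in the Cauchy–Schwarz inequality. □

*Proof of Theorem 1* *Part 1.* By (11), for fixed $\eta$ the set $\{\theta:(\eta^T\theta)^{2k}>s^{-8}/2\}$ has measure at most $(9\log s/k)^\nu$. Hence (13) holds on the whole sphere with $t_0=s^{-2}$ and

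$$\tau_k=2s^8(9\log s/k)^\nu,\qquad\text{for which}\quad\tau_k\,\mathrm{rank}\,\Pi_k\le\{C(k^{-1}+s^{-1})\log s\}^\nu. \tag{15}$$

Apply Lemma 2 with $\Delta=s^{-2}$ and $\delta=(\log s)^{-s/4}$. The terms with $k_0<k\le s$ total at most $s(C'/\log s)^\nu$. Each term with $k>s$ is at most $s^{-s/2+o(s)}$. The number of $k$ with $\tau_k>\delta/p$ is at most

$$9(\log s)(2s^8p/\delta)^{1/\nu}\le s^{(1/2-2\varepsilon)s+o(s)}.$$

Thus $\sigma(R_{\rm high}>3s^{-2})\le3(\log s)^{-s/4}$.

Under $\pi$, the vector $\xi$ has density at most $C^s$ and lies in the ball of radius $B\sqrt s$, whose volume is at most $C^s$. So $\pi\le C^{2s}\sigma$, and $\pi(R_{\rm high}>3s^{-2})\to0$ as well. Lemma 3 completes the proof.

*Part 2.* Let $d$ be the largest power of 4 not exceeding $s$. The space $\mathbb R^d$ has $d/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm d^{-1/2}$ (Calderbank et al. 1997). List their vectors as $\theta_1,\dots,\theta_J\in\mathbb R^d\subset\mathbb R^s$, where $J=d(d/2+1)\le p-s$.

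The matrices $M_j=\theta_j\theta_j^T-I_d/d$ are traceless. Their Gram matrix is block diagonal with blocks $I-\mathbf 1\mathbf 1^T/d$. They therefore define a Bessel family in $\mathcal H_2$, and (10) gives a design with $v=0$.

For standard normal $\xi$, the variables $\theta_j^T\xi$ have correlations at most $d^{-1/2}$. Slepian's comparison with equicorrelated variables gives $\max_j\theta_j^T\xi\ge\{1-o_P(1)\}\sqrt{2\log J}$. Since $\log J\sim2\log s$,

$$D(\eta)\ge\max_j\xi^TM_j\xi/\|\xi\|^2\ge\{4-o_P(1)\}\log s/s.\qquad□$$

*Proof of Theorem 2* *Part 1.* By Lemma 3, $R_{\rm low}\to0$ in probability. Also $R_{\rm high}$ is even and $\sigma(|\eta_1|\le1/s)\to0$. So it suffices to show, for each $t\in(t(x),1)$, that $R_{\rm high}\le t+o(1)$ on $\Omega=\{\eta_1>1/s\}$ outside a set of vanishing measure. Put $L=\log(1/t)$, so that $2e^{x+2}L<1$.

For $k\le s^3$ use the $\tau_k$ of (15). For $k>s^3$ use $\tau_k=s(2L/k)^\nu$. We verify (13) for the latter, with $t_0=t+o(1)$.

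On $\Omega\times\Omega$ we have $\eta^T\theta\ge-1+2/s^2$, so negative inner products contribute at most $e^{-4s}$. For the positive part we use the rearrangement inequality of Baernstein and Taylor (1976). It states that, for bounded nondecreasing $F$, the integral $\iint_{C\times C}F(\eta^T\theta)\,d\sigma\,d\sigma$ does not decrease when $C$ is replaced by a cap of the same measure.

So let $\theta_1,\theta_2$ be independent and uniform on a cap with center $c$ and measure in $[\tau_k,1/2]$. Write $\theta_i=c\cos a_i+\omega_i\sin a_i$, where the $\omega_i$ are independent uniform unit vectors of $c^\perp$. By (11), $\cos^ka_i\le t$ with probability at least $1-1/s$. Also $\omega_1^T\omega_2\le s^{-1/4}$ with probability $1-o(1)$. On these events,

$$\theta_1^T\theta_2\le1-\tfrac12(1-s^{-1/4})(\sin^2a_1+\sin^2a_2)\le1-(1-s^{-1/4})(1-t^{2/k}).$$

Hence $E(\theta_1^T\theta_2)_+^{2k}\le t^4+o(1)$, uniformly in $k>s^3$ and in the cap. This is (13).

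Apply Lemma 2 with $\delta=\Delta=1/s$. By (15), the degrees $k\le s^3$ contribute $o(1)$. For $k>s^3$, Lemma 1 gives

$$\tau_k\,\mathrm{rank}\,\Pi_k\le e^{o(s)}(2e^2L/s)^\nu.$$

At most $2L(s^2p)^{1/\nu}=e^{o(s)}(se^x)^\nu$ of these degrees have $\tau_k>\delta/p$. Their total contribution is at most $e^{o(s)}(2e^{x+2}L)^\nu$, which tends to zero.

*Part 2.* We borrow the device of projecting random vectors on a typical subspace and then orthogonalizing them symmetrically, from the quantum coding theorem of Hausladen et al. (1996).

Fix $0<t<t(x)$, put $L=\log(1/t)$, and choose $y<x$ with $2e^{y+2}L>1$. Let $k_1=\lceil(se^y)^\nu\rceil$. We use the degrees $k_1<k\le k_1+k_1/s$. Let $\Lambda=e^{o(s)}(e^2k_1/s)^{-\nu}$ be a common bound on their operator norms in Lemma 1, and put $N=\lfloor1/(s^2\Lambda)\rfloor$.

Independently for each such $k$, draw $\theta_1,\dots,\theta_N$ from $\sigma$ and define

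$$\varphi_i=\Pi_k\psi_k(\theta_i),\qquad Q=\sum_i\varphi_i\otimes\varphi_i,\qquad u_i=Q^{-1/2}\varphi_i,$$

with the inverse taken on the range of $Q$. Then $\sum_iu_i\otimes u_i$ is a projection. Different degrees are orthogonal, so all these vectors together form a Bessel family. Its size is at most

$$Nk_1=\exp\{\tfrac14s^2(\log s+y)+o(s^2)\}\le p-s.$$

The design (10) has $v=0$, because no component has degree two.

Let $\Gamma$ be the Gram matrix of the $\varphi_i$ for one degree. Call $i$ *good* if $\sum_{l\ne i}\Gamma_{il}^2\le1/s$. Given $\theta_i$, this sum has mean at most $N\Lambda\le s^{-2}$, so $i$ is good with conditional probability at least $1-1/s$. For good $i$, the inequality $\sqrt z\ge(3z-z^2)/2$, valid for $z\ge0$, gives

$$\langle u_i,\varphi_i\rangle=(\Gamma^{1/2})_{ii}\ge(3\Gamma_{ii}-\Gamma_{ii}^2-1/s)/2=1-o(1).$$

Thus $\|u_i-\psi_k(\theta_i)\|=o(1)$, uniformly over good indices.

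Fix $\eta$. By (11), the cap $\{\theta:\theta^T\eta\ge t^{1/k_1}\}$ has measure $b=e^{o(s)}(2L/k_1)^\nu$, and

$$Nb=e^{o(s)}(2e^2L/s)^\nu\to0.$$

Consider the events that $i$ is good and $\theta_i$ is the only point of its degree in this cap. They are disjoint, and each has probability at least $b(1-1/s-Nb)\ge b/2$. By independence across degrees, the probability that the cap contains no good point of any degree is at most

$$\exp(-\lfloor k_1/s\rfloor Nb/2)=\exp\{-e^{o(s)}(2e^{y+2}L)^\nu\}\le\exp(-e^{cs})$$

for some $c>0$.

The sphere has a net of radius $1/(sk_1)$ with $\exp\{O(s^2\log s)\}$ points. Hence some realization has a good point in the cap of every net point. Since $\|\psi_k(\eta)-\psi_k(\eta')\|^2\le k\|\eta-\eta'\|^2$, every unit $\eta$ then has a degree $k$ and an index $i$ with

$$\langle u_i,\psi_k(\eta)\rangle\ge t^{1+1/s}-o(1).$$

Letting $t\uparrow t(x)$ slowly completes the proof. □

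*Proof of Theorem 3* A regular density is bounded. The usual bias and variance calculation shows that the kernel estimate at $y_1$ differs from $f(y_1)$ by $O\{h^4+(nh)^{-1}\}$ in mean square. The sample covariance matrix $\widehat\Sigma$ converges to $\Sigma$, so the Cauchy–Schwarz inequality gives $\widehat\beta_0\to\beta_0$ in probability.

Put $\omega_j=n^{-1}\lambda|\widehat\beta_{0j}|^{-\gamma}$ and $c=2\widehat\Sigma(\widehat\beta_0-b)$. When $\widehat\Sigma$ is nonsingular, $b$ is the unique minimizer in (6) if and only if

$$c_j=\omega_j\,\mathrm{sign}(b_j)\ \text{ for }b_j\ne0,\qquad|c_j|\le\omega_j\ \text{ for }b_j=0. \tag{16}$$

*Part 1.* Theorem 1 gives $\pi(\mathcal G)\to1$. Let $a=E\{Zf(Y)\}$ and $M=\|\eta\|_\infty\ge s^{-1/2}$. By (4) and (8),

$$\|\beta_0/a-\eta\|_\infty\le M/(5B).$$

So $|\beta_{0j}/a|$ is at least $0.8M/B$ on $\mathcal A$ and at most $0.2M/B$ off $\mathcal A$, while $\|\beta_0/a\|_\infty/(2B)$ lies between $0.4M/B$ and $0.6M/B$. With probability tending to one, (7) therefore gives $\omega_j\le0.8^{\gamma_n}=o(1/n)$ on $\mathcal A$ and $\omega_j\ge1.5^{\gamma_n}$ off $\mathcal A$.

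Let $\widetilde b$ be the least squares slope on the active predictors alone. It converges to $a\eta$, whose $s$ entries are nonzero. The minimizer of (6) among vectors supported in $\mathcal A$ equals $\widetilde b+o_P(1/n)$. At this point $c=O_P(1)$, so (16) also holds off $\mathcal A$ with probability tending to one. Hence $P(\mathcal A_n=\mathcal A)\to1$ and $\widehat\beta_n(\mathcal A)=\widetilde b+o_P(1/n)$.

Write $U=\eta Z+W$, where $W\sim N(0,I_s-\eta\eta^T)$ is independent of $(Z,Y)$. Let $\widehat a$ and $r_i$ be the slope and the residuals from regressing $\widehat f_i^c$ on $z_i$ with an intercept. Then

$$\widetilde b=\widehat a\eta+\widehat\Sigma_{\mathcal A\mathcal A}^{-1}\,n^{-1}\sum_iW_ir_i.$$

Given all $(z_i,y_i)$, the sum is exactly normal. Moreover $\widehat a\to a$ and $n^{-1}\sum_ir_i^2\to a^2(\rho^{-2}-1)$ in probability. Slutsky's theorem and normalization give the stated limit.

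*Part 2.* Take the design of Theorem 2(2) with $x=0$, adding independent normal predictors if $p$ is larger. Since $t(0)>0.93$, every $\eta$ has an inactive $j$ with $D_j(\eta)\ge0.9$. By Proposition 1, choose the link so that the standardized $f(Y)$ is within $0.01$ in $L^2$ of

$$\{Z+E(X_j\mid Z)/D_j(\eta)\}/\sqrt2.$$

Then $\rho\ge2/3$ and $\beta_{0j}\ge0.6\,\mathrm{sd}\{f(Y)\}$. Active defects vanish in this design, so by (4) some active $i$ has $|\beta_{0i}|\le s^{-1/2}\mathrm{sd}\{f(Y)\}<|\beta_{0j}|$. With probability tending to one, $\omega_j\le\omega_i$ for all $(\gamma,\lambda)$.

Comparing the objective at the minimizer $b$ with its value at zero shows that $\|\widehat\beta_0-b\|=O_P(1)$ uniformly in $(\gamma,\lambda)$. As $\widehat\Sigma\to I$, we have $c=2(\beta_0-b)+o_P(1)$ uniformly. If $b_i\ne0$ and $b_j=0$, then (16) gives

$$2|\beta_{0j}|-o_P(1)\le|c_j|\le\omega_j\le\omega_i=|c_i|\le|c_i+2b_i|\le2|\beta_{0i}|+o_P(1).$$

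Since $|\beta_{0i}|<|\beta_{0j}|$, the probability that this holds for some $(\gamma,\lambda)$ tends to zero. □
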